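# Additive Approximations of the Diameter in the Hybrid Network Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the HYBRID model, nodes communicate without restriction along the edges of a graph $G$, and each node may also exchange $O(\log n)$ short messages per round with arbitrary nodes. Kuhn and Schneider [PODC '20] showed that the exact diameter of $G$ can be computed in $\tilde O(\sqrt n)$ rounds and requires $\tilde\Omega(n^{1/3})$ rounds. Their unweighted hard instances differ in diameter by one. We ask how the complexity changes if a few hops of error are tolerated.

For unweighted graphs we determine the exponent of the randomized round complexity for every additive error $\beta$ with $2\le\beta\le n^{o(1)}$. The complexity is $n^{2/5\pm o(1)}$ for $\beta\in\{2,3\}$, and it is $n^{1/3\pm o(1)}$ for $4\le\beta\le n^{o(1)}$. The algorithms approximate all eccentricities with the same error.

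The usual two-party reductions cannot prove more than $\tilde O(n^{1/3})$ for these errors. We obtain the exponent $2/5$ from a communication problem with $\Theta(n^{1/5})$ players, which we analyze with information theory and embed into a network using Ruzsa–Szemerédi graphs.

## 1 Introduction

The diameter of a network tells its nodes how long flooding takes, and the eccentricities tell them which nodes are central. For such purposes an answer that is off by two or three hops is about as useful as the exact one. We study how much time this tolerance saves in networks that combine fast local links with a slow global service.

**The Hybrid Network Model.** We use the HYBRID model of Augustine et al. [5]. There are $n$ nodes with IDs $[n]$, joined by a connected graph $G=(V,E)$. Each node knows $n$ and the IDs of its neighbors. Rounds are synchronous and local computation is free. In one round a node may exchange messages of any size with its neighbors (*local* mode). It may also send and receive $O(\log n)$ messages of $O(\log n)$ bits to and from arbitrary nodes (*global* mode). Messages beyond a node's capacity are dropped adversarially.

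**Diameter Computations in the HYBRID Model.** Kuhn and Schneider [17] compute all distances, and hence the diameter, in $\tilde O(\sqrt n)$ rounds. Here $\tilde O$ hides polylogarithmic factors. Censor-Hillel, Leitersdorf and Polosukhin [11] compute a $(1+\varepsilon)$-approximation of the unweighted diameter in $\tilde O(n^{1/3}/\varepsilon)$ rounds. For constant additive error on general graphs, the best published bound we know of is still $\tilde O(\sqrt n)$. The unweighted lower bound of [17] separates two consecutive values of the diameter, so it does not apply once any additive error is allowed.

### 1.1 Contributions

All graphs in this paper are undirected and unweighted. In Section 2 we cover $G$ with clusters that act as machines whose bandwidth is proportional to their size. In Section 3 we compare all pairs of clusters. Compressing one cluster of a pair costs two hops of accuracy, and compressing both costs four. The main task is to distribute the comparisons when the clusters have very different sizes.

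**Theorem 1.1.** *In the HYBRID model every node can learn its eccentricity w.h.p. with additive error $2$ in $\tilde O(n^{2/5})$ rounds, and with additive error $4$ in $\tilde O(n^{1/3})$ rounds. The same bounds hold for the diameter and the radius.*

Our main result, proved in Sections 4 and 5, is that the exponent $2/5$ is optimal, even for error $3$.

**Theorem 1.2.** *A randomized HYBRID algorithm that computes the diameter with additive error $3$ takes at least $n^{2/5}/2^{O(\sqrt{\log n})}$ rounds.*

Two players who each hold one side of a network can achieve error $2$ cheaply (Remark 4.3). The hardness in Theorem 1.2 arises because each of many clusters has to be checked against many others, and these checks cannot be amortized.

Finally, raising the error from $4$ to any larger constant saves only a subpolynomial factor. We show this by inserting the spanner lower bound graphs of Abboud and Bodwin [1] into our reduction.

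**Theorem 1.3.** *For integers $0\le\beta\le n^{1/10}$, a randomized HYBRID algorithm that computes the diameter with additive error $\beta$ takes at least $n^{1/3}/2^{O(\sqrt{\log n\cdot\log(\beta+2)})}$ rounds.*

**Corollary 1.4.** *The randomized round complexity of the diameter with additive error $\beta$ is $n^{2/5\pm o(1)}$ for $\beta\in\{2,3\}$ and $n^{1/3\pm o(1)}$ for $4\le\beta\le n^{o(1)}$.*

The lower bounds also apply to $\beta\le1$, but we do not claim that they are tight there.

### 1.2 Related Work

**Hybrid Communication Networks.** Routing with the help of nearby nodes was developed in [5, 17], and Chang et al. [12] gave universally optimal versions. Our cluster routing follows the same idea. From [11] we use an algorithm for exact distances to random sources. That paper also exploits the larger bandwidth of dense neighborhoods by sorting nodes into tiers, as we do with clusters.

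**Additive Emulators.** Treating high-degree nodes through a dominating set goes back to Aingworth et al. [3]. Our sketches are a version of Parter's sourcewise emulators with additive error $2$ [19]. The gadget in Section 5.3 is the construction of [1]. The idea of enlarging a distance gap by encoding one bit in several edges of a path also comes from there.

**Graph Diameter.** Reductions from two-party disjointness to the distributed diameter problem start with Frischknecht et al. [15]. Our connection of terminals through shared hubs resembles the graphs of [2, 10]. The simulation with shrinking node sets is due to Das Sarma et al. [13] and was adapted to HYBRID in [17]. Woodruff and Zhang [22] study error $2$ in a different setting, where the edges are distributed among several sites.

**Multi-Party Communication.** Efron, Grossman and Khoury [14] use blackboard communication to pass two-party barriers in CONGEST. We need private channels. Following Braverman et al. [9], we charge each player both for what it reveals and for what it learns. Our proof also uses the information-theoretic approach to disjointness of [7] and the order of conditioning of [6].

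### 1.3 Preliminaries

**General Definitions.** We write $d(u,v)$ for the distance in $G$ and $\mathrm{ecc}(u)=\max_v d(u,v)$. The diameter $D$ is the largest eccentricity and the radius is the smallest. A *word* consists of $O(\log n)$ bits. We denote total variation distance by $\|\cdot\|$. The known results we rely on are stated in the appendices.

**Problem Definitions.** A value $\tilde D$ has *additive error* $\beta$ if $D\le\tilde D\le D+\beta$, and likewise for other quantities. In the diameter problem every node must output such a value. Our lower bounds hold for all sufficiently large $n$, for success probability $2/3$, and with public randomness.

## 2 Cluster Routing

In this section and the next, $T=n^{2/5}$ if $\beta=2$ and $T=n^{1/3}$ if $\beta=4$. In both cases $n/T\le T^2$. Let $h=\lceil\xi T\ln n\rceil$ for a sufficiently large constant $\xi$.

By flooding for $10h+1$ rounds and aggregating, the nodes find out whether $D\le10h$. If so, they know their exact eccentricities. We may therefore assume $D>10h$, which gives $\mathrm{ecc}(u)>5h$ for all $u$.

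### 2.1 Computing Clusters

Each node joins the *skeleton* $M$ with probability $1/T$. By Lemma A.1, all nodes learn their exact distances to all of $M$ in $\tilde O(n^{1/3})$ rounds. Fix one shortest path for each pair of nodes. A union bound shows that w.h.p. any $h$ consecutive nodes on these paths include a skeleton node.

Independently of $M$, we apply Lemma A.3 to the power graph $G^{2h}$. We call the resulting parts *cores*. The *cluster* of a core consists of all nodes within distance $h$ of it.

Clusters of the same color are disjoint, and each cluster $C$ has more than $h$ nodes. Any two nodes of $C$ are at distance $O(h\log n)$, so flooding for $\tilde O(T)$ rounds lets all members pool their knowledge. We therefore treat a cluster as one party.

The *width* of $C$ is the power of two $w$ with $wT\le|C|<2wT$. By a Chernoff bound, $M_C:=M\cap C$ has size $O(w)$ w.h.p. A *class* consists of all clusters of one color and one width.

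**Fact 2.1.** *There are $O(\log^2n)$ classes, and the widths in each class sum to at most $n/T\le T^2$.*

We name each cluster by the smallest ID in its core. Using Lemma A.2, we publish the name, color and size of every cluster, together with the sets $M_C$. These are $\tilde O(n/T)$ words, with $\tilde O(1)$ per node, so this takes $\tilde O(T)$ rounds.

### 2.2 Cluster Routing Protocol

A *packet* has a source cluster, a set of destination clusters and a length in words. These data are public, while only the source knows the content. We pad contents to public length bounds where necessary. The *load* of a cluster is the total length of the packets for which it is the source or a destination. A packet counts only once at its source.

**Lemma 2.2.** *If every cluster of width $w$ has load $\tilde O(wT^2)$, then all packets can be delivered in $\tilde O(T)$ rounds. Conversely, suppose that each destination of a packet holds a vector no longer than that packet. Then every source can learn the coordinatewise maximum of its vectors in $\tilde O(T)$ rounds.*

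*Proof.* A *slot* is a pair $(C,r)$ with $r\in[|C|]$. It is operated by the node with the $r$-th smallest ID in $C$. There are at most $n$ slots of each color, so we can publicly assign them distinct nodes as *mailboxes*. One color at a time, each operator sends its ID to the mailbox of its slot. A word for a slot can now be forwarded through the mailbox.

Suppose first that each packet has one destination. Spread the outgoing and incoming words of each cluster evenly over its slots. This defines a public bipartite multigraph of maximum degree $\tilde O(T)$. By Kőnig's theorem it splits into $\tilde O(T)$ matchings. For a fixed pair of colors, one matching is delivered in two rounds, with at most one message sent and received per node and round. Afterwards each cluster pools what it received.

For several destinations we use $O(\log n)$ doubling steps. In each step, every cluster holding a packet passes it to at most one new destination, following a public schedule. Each step obeys the load bound. Running the schedule backwards and taking maxima proves the second claim. ∎

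## 3 Eccentricities and Diameter

### 3.1 Describing a Cluster

A *description* of a cluster $C$ lists its core and determines values $\hat d_C(u,s)\ge d(u,s)$ for all core nodes $u$ and all $s\in M_C$. It has *error* $\epsilon$ if $\hat d_C(u,s)\le d(u,s)+\epsilon$ whenever $d(u,s)\le h$. The *exact description* lists all the distances. For width $w$ it has $O(w^2T)$ words. The following alternative is essentially the emulator of [19].

**Lemma 3.1.** *Let $1\le\Delta\le T$. A cluster $C$ of width $w$ can compute a set $F$ of $O(wT\Delta)$ edges and a set $Z$ of $\tilde O(wT/\Delta)$ nodes such that*
$$\hat d_C(u,s)=\min_{z\in Z}\big(d_F(u,z)+d(z,s)\big)$$
*has error $2$. Here $d_F$ is the distance using edges of $F$ only.*

*Proof.* Call a node *heavy* if its degree in $G[C]$ exceeds $\Delta$. Greedy covering gives $\tilde O(|C|/\Delta)$ nodes that dominate all heavy nodes. Let $Z$ consist of these nodes and $M_C$. Let $F$ contain every edge of $G[C]$ with a non-heavy endpoint, and one edge into $Z$ from each heavy node outside $Z$.

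If $d(u,s)\le h$, a shortest $u$-$s$-path lies in $C$. If it has no heavy node, it lies in $F$ and we take $z=s$. Otherwise it lies in $F$ up to its first heavy node, and a detour through that node's dominator costs at most $2$. ∎

This description consists of the core, $F$, $Z$, and a *table* with one row $(d(z,s))_{s\in M_C}$ for each $z\in Z$. For $\Delta=\sqrt w$ it has $\tilde O(w^{3/2}T)$ words, and we call it the *sketch* of $C$.

To *compare* clusters $A$ and $B$ means to compute, for all $u$ in the core of $A$ and $v$ in the core of $B$,
$$\tilde d(u,v)=\min_{s\in M_A,\;t\in M_B}\big(\hat d_A(u,s)+d(s,t)+\hat d_B(v,t)\big).\tag{1}$$

**Lemma 3.2.** *If the errors of the two descriptions sum to at most $\beta$, then w.h.p.*
$$d(u,v)\le\tilde d(u,v)\le\max\{d(u,v),5h\}+\beta.$$

*Proof.* The first inequality is the triangle inequality. If $d(u,v)\ge h$, take $s$ and $t$ to be the first and last skeleton nodes on the fixed shortest path. Otherwise take any skeleton nodes within distance $h$ of $u$ and of $v$. These exist because all eccentricities exceed $h$, and they satisfy $d(s,t)\le3h$. ∎

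### 3.2 Comparing Two Classes

The exponent $2/5$ is already visible when all clusters have width $T$. An exact description then uses up the whole budget of $T^3$ words, so it is best left where it is. Receiving all sketches instead costs $n\sqrt T$ words, which fits the budget when $T\ge n^{2/5}$.

For the general case, fix two classes $\mathcal A$ and $\mathcal B$, possibly equal, of widths $a\ge b$. Let $P=|\mathcal A|\,a$ and $Q=|\mathcal B|\,b$. By Fact 2.1, all of $a,b,P,Q$ are at most $n/T\le T^2$. The wide clusters do the work if there are enough of them.

**Lemma 3.3.** *If $P\ge\min\{Q,T\sqrt b\}$, then all pairs in $\mathcal A\times\mathcal B$ can be compared with total error $\beta$ in $\tilde O(T)$ rounds.*

*Proof.* Clusters of $\mathcal B$ use sketches. If $\beta=2$, clusters of $\mathcal A$ use exact descriptions and we set $r_0=\lceil T/a\rceil$. If $\beta=4$, they use sketches and we set $r_0=\lceil T/\sqrt a\rceil$. Let $r=\min\{|\mathcal A|,r_0\}$. We claim that
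$$Q\sqrt b\le raT.\tag{2}$$

- If $r=|\mathcal A|$, the right side is $PT$. For $P\ge Q$ use $\sqrt b\le T$, and for $P\ge T\sqrt b$ use $Q\le T^2$.
- If $r=r_0$ and $\beta=4$, then $raT\ge T^2\sqrt a\ge Q\sqrt b$.
- If $r=r_0$ and $\beta=2$, then $r\ge\sqrt{T/a}$. Hence $raT\ge T^{3/2}\sqrt a\ge Q\sqrt b$, because $Q\le n/T=T^{3/2}$.

Divide $\mathcal A$ into groups of between $r$ and $2r-1$ clusters. Divide $\mathcal B$ evenly into $r$ parts. For $i\le r$, the $i$-th member of each group compares its whole group with the $i$-th part. It obtains the inputs of (1) through three applications of Lemma 2.2.

First, the members of each group exchange their descriptions. If $r=1$, nothing is sent. Otherwise $r\le2T/a$ for $\beta=2$ and $r\le2T/\sqrt a$ for $\beta=4$. In both cases the load is $\tilde O(aT^2)$.

Second, each cluster in the $i$-th part sends its sketch to the $i$-th members of all groups. A source has load $\tilde O(b^{3/2}T)\subseteq\tilde O(bT^2)$. By (2), a destination has load
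$$\tilde O\big((|\mathcal B|/r+1)\,b^{3/2}T\big)\subseteq\tilde O\big(QT\sqrt b/r+bT^2\big)\subseteq\tilde O(aT^2).$$

Third, each group member $A$ sends to the $i$-th member the distances from $M_A$ to the skeleton nodes of the $i$-th part. Each cluster sends $O(aQ)$ words and receives $O(ra(Q/r+b))\subseteq O(aQ+Pb)$ words. Both amounts are $O(aT^2)$. ∎

In the remaining case, the wide clusters may lack the bandwidth to receive all sketches, while their own sketches may be too large for a narrow cluster. However, a narrow cluster needs distances only to its own few skeleton nodes. The narrow clusters jointly compute such a tailored table for each of them.

**Lemma 3.4.** *If $P<\min\{Q,T\sqrt b\}$, then all pairs in $\mathcal A\times\mathcal B$ can be compared with total error $2$ in $\tilde O(T)$ rounds.*

*Proof.* We repeatedly use $a\le P<T\sqrt b$. Each $A\in\mathcal A$ applies Lemma 3.1 with $\Delta=\sqrt b$. It sends its core and its sets $F$ and $Z$ to all clusters of $\mathcal B$. The load is $\tilde O(aT\sqrt b)\subseteq\tilde O(aT^2)$ at a source and $\tilde O(PT\sqrt b)\subseteq\tilde O(bT^2)$ at a destination.

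Each $B\in\mathcal B$ uses its own exact description. To evaluate (1), it now only needs the values
$$\gamma_A(z,t)=\min_{s\in M_A}\big(d(z,s)+d(s,t)\big)$$
for all table rows $(A,z)$ and all $t\in M_B$. In total there are $R\in\tilde O(PT/\sqrt b)\subseteq\tilde O(T^2)$ rows, each of length $O(a)$.

Let $r=\min\{|\mathcal B|,\lceil T/\sqrt b\rceil\}$, so that $r\le2T/\sqrt b$. Divide $\mathcal B$ into groups of between $r$ and $2r-1$ clusters. Divide the rows evenly into $r$ parts. Again there are three steps.

First, the members of each group exchange the distances from their skeleton nodes to those of $\mathcal A$. The load is $O(rbP)\subseteq O(bT^2)$.

Second, the rows of the $i$-th part are sent to the $i$-th members of all groups. A source has load $\tilde O(a^2T/\sqrt b)\subseteq\tilde O(aT^2)$. A destination has load $O(Ra/r+a)$. If $r\ge T/\sqrt b$, this is $\tilde O(Pa)\subseteq\tilde O(bT^2)$. Otherwise $r=Q/b>P/b$, and the load is $\tilde O(aT\sqrt b)\subseteq\tilde O(bT^2)$.

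Third, the $i$-th member computes $\gamma$ for its rows and all skeleton nodes of its group. It sends each value to the member that needs it. The load is $O((R/r+1)rb)\subseteq\tilde O(bT^2)$. ∎

### 3.3 Proof of Theorem 1.1

We compute the skeleton and the clusters as in Section 2.1. For each of the $O(\log^4n)$ pairs of classes we apply Lemma 3.3 or Lemma 3.4. Thus some cluster computes $\tilde d(u,v)$ for every pair of nodes.

For every core node involved in its comparisons, a cluster records the largest estimate it found. Each such core is its own or was listed in a packet that it received. So the second part of Lemma 2.2 returns the maxima to the clusters that own the cores.

After $\tilde O(T)$ rounds, each node $u$ therefore knows the largest estimate for any pair containing $u$. By Lemma 3.2 and $\mathrm{ecc}(u)>5h$, this value lies between $\mathrm{ecc}(u)$ and $\mathrm{ecc}(u)+\beta$. Aggregating the maximum and the minimum gives the diameter and the radius. ∎

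## 4 Masked Disjointness

In the *coordinator model*, each player has a private channel to a coordinator, who has no input and announces the answer. All parties see a public random variable $R$, which we may take to be finite. We consider protocols in which the order and the lengths of the messages are fixed.

**Definition 4.1.** Let $\Gamma$ be a $\Delta$-regular bipartite graph with $\Delta\ge1$, whose two sides are called Alices and Bobs. Alice $i$ holds a string $x_i\in\{0,1\}^L$, and a *mask* $y_{ij}\in\{0,1\}^L$ for each neighbor $j$. Bob $j$ similarly holds $x'_j$ and masks $y'_{ij}$.

For an edge $ij$ and $t\in[L]$, the triple $(i,j,t)$ is

- *full* if $x_i[t]=x'_j[t]=y_{ij}[t]=y'_{ij}[t]=1$;
- *harmless* if $x_i[t]=0$, or $x'_j[t]=0$, or $y_{ij}[t]=y'_{ij}[t]=0$.

In *masked disjointness* the coordinator must accept if some triple is full and reject if all triples are harmless.

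The promise permits a protocol to check a triple with just one of its two players, and to choose that player adaptively. We show that this does not help. For a typical triple, changing one mask bit alters the likelihood of the transcript by a factor that is usually close to $1$. When both mask bits change, the two factors multiply.

**Lemma 4.2.** *If a protocol solves masked disjointness with error probability at most $1/3$ and sends at most $C$ bits on each channel, then $C\ge\Delta L/1296$.*

*Proof.* Define a distribution $\mu$ as follows. All bits $x_i[t]$ and $x'_j[t]$ are independent and equal to $1$ with probability $1/3$. Given these, the mask bits are independent. The bit $y_{ij}[t]$ is $0$ if $x'_j[t]=1$ and uniform otherwise. The bit $y'_{ij}[t]$ is $0$ if $x_i[t]=1$ and uniform otherwise. Under $\mu$ all triples are harmless.

*Step 1: choosing a triple.* Fix Alice $i$ and let $\Pi_i$ be the transcript of her channel. Number her $N=\Delta L$ pairs $(j,t)$. For the $k$-th pair write $X_k=x'_j[t]$ and $Y_k=y_{ij}[t]$. The pairs $(X_k,Y_k)$ are independent and uniform on $\{00,01,10\}$. They are also independent of $W=(R,x_i)$. Put
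$$V_k=(W,\;Y_{<k},\;X_{>k},\;\Pi_i).$$
The chain rule and Lemma B.1(a) give
$$C\ge I(\Pi_i;Y\mid X,W)=\sum_kI(\Pi_i;Y_k\mid X,Y_{<k},W)\ge\sum_kI(V_k;Y_k\mid X_k),$$
$$C\ge I(\Pi_i;X\mid Y,W)=\sum_kI(\Pi_i;X_k\mid Y,X_{>k},W)\ge\sum_kI(V_k;X_k\mid Y_k).$$
In the last steps we dropped $X_{<k}$ and $Y_{>k}$, respectively, from the conditioning.

For $\theta\in\{00,01,10\}$, let $\mathsf Q^k_\theta$ be the law of $V_k$ given $x_i[t]=1$ and $(X_k,Y_k)=\theta$. The bit $x_i[t]$ is part of $V_k$ and independent of $(X_k,Y_k)$, so conditioning on it changes neither of the final summands. The event $\{x_i[t]=1,X_k=0\}$ has probability $2/9$ and leaves $Y_k$ uniform. The same holds with $X_k$ and $Y_k$ exchanged. By Lemma B.1(b),
$$\sum_k\|\mathsf Q^k_{00}-\mathsf Q^k_{01}\|^2\le9C\qquad\text{and}\qquad\sum_k\|\mathsf Q^k_{00}-\mathsf Q^k_{10}\|^2\le9C.$$

Let $\varepsilon(i,j,t)=\|\mathsf Q^k_{00}-\mathsf Q^k_{01}\|+\|\mathsf Q^k_{00}-\mathsf Q^k_{10}\|$. By Cauchy–Schwarz, its average over all triples is at most $6\sqrt{C/N}$. Define $\varepsilon'(i,j,t)$ symmetrically from the view of Bob $j$. We fix a triple with
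$$\varepsilon+\varepsilon'\le12\sqrt{C/N}.\tag{3}$$
Let $k$ be its number for Alice $i$, and omit the superscript $k$. Primed symbols refer to Bob $j$.

*Step 2: changing one mask bit.* A player's input is *consistent* with a channel transcript if the player, on receiving the coordinator's messages in it, sends exactly the recorded replies.

Let $v$ be a value of $V_k$ and let $\sigma\in\{0,1\}$. Take $R$, $x_i$ and $Y_{<k}$ from $v$, set $Y_k=\sigma$, and draw $Y_{>k}$ from its law given the value of $X_{>k}$ in $v$. Let $F_\sigma(v)$ be the probability that this input of Alice $i$ is consistent with the transcript in $v$.

Condition on $x_i[t]=1$, $X_k=0$ and $Y_k=\sigma$. The joint law of $R$ and all input bits outside $Y_{\ge k}$ does not depend on $\sigma$. Moreover, $Y_{>k}$ depends on them only through $X_{>k}$. A channel transcript occurs exactly when Alice $i$ is consistent with it and the remaining parties, fed with her recorded messages, produce the recorded responses. Hence
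$$\mathsf Q_{0\sigma}(v)=f(v)\,F_\sigma(v)$$
for some $f$ that does not depend on $\sigma$.

Let $\alpha=F_1/F_0$, with $\alpha=1$ where $F_0=0$. The function $(1-\alpha)_+:=\max\{1-\alpha,0\}$ takes values in $[0,1]$. Its expectation under $\mathsf Q_{00}$ equals $\|\mathsf Q_{00}-\mathsf Q_{01}\|$. Passing to $\mathsf Q_{10}$ changes the expectation by at most $\|\mathsf Q_{00}-\mathsf Q_{10}\|$. The same argument applies to Bob $j$, so
$$\mathbb E_{\mathsf Q_{10}}(1-\alpha)_+\le\varepsilon\qquad\text{and}\qquad\mathbb E_{\mathsf Q'_{10}}(1-\alpha')_+\le\varepsilon'.\tag{4}$$

*Step 3: changing both mask bits.* Let $\nu_0$ be $\mu$ conditioned on $x_i[t]=x'_j[t]=1$. This forces $y_{ij}[t]=y'_{ij}[t]=0$. Obtain $\nu_1$ from $\nu_0$ by setting these two bits to $1$. The protocol must reject under $\nu_0$ and accept under $\nu_1$.

Let $U$ consist of $R$ and all input bits except $Y_{\ge k}$ and $Y'_{\ge k'}$. Let $\Pi$ be the transcript of all channels, and let $\mathsf P_\sigma$ be the law of $(U,\Pi)$ under $\nu_\sigma$.

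The law of $U$ does not depend on $\sigma$. Given $U$, the strings $Y_{>k}$ and $Y'_{>k'}$ are independent and have the laws used in Step 2. A value $(u,\pi)$ determines values $v$ of $V_k$ and $v'$ of $V'_{k'}$. It also determines whether the coordinator and all other players are consistent with $\pi$. Therefore
$$\mathsf P_\sigma(u,\pi)=f^*(u,\pi)\,F_\sigma(v)\,F'_\sigma(v')$$
for some $f^*$ that does not depend on $\sigma$.

Under $\mathsf P_0$, the variables $V_k$ and $V'_{k'}$ have laws $\mathsf Q_{10}$ and $\mathsf Q'_{10}$. By (4),
$$\|\mathsf P_0-\mathsf P_1\|=\mathbb E_{\mathsf P_0}(1-\alpha\alpha')_+\le\mathbb E_{\mathsf P_0}\big[(1-\alpha)_++(1-\alpha')_+\big]\le\varepsilon+\varepsilon'.$$
The answer is a function of $(R,\Pi)$, so the left side is at least $1/3$. With (3) we get $C\ge N/1296$. ∎

**Remark 4.3.** The usual two-party reduction cannot replace this lemma. Suppose two inputs add edges inside fixed sets $V_A$ and $V_B$, whose distance exceeds an integer $\tau\ge n^{1/3}$. Let $m$ be the number of nodes within distance $\tau$ of $V_A$. One of the distance layers $1,\dots,\tau$ around $V_A$ has $w\le m/\tau$ nodes. Cut the graph at this layer.

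Each player sends the $w^2$ distances between the layer's nodes, measured within its own side. Both then know the true distances among their own nodes. The first player also sends a sketch as in Lemma 3.1, with the layer as sources. This gives the second player all remaining distances with error $2$. The total cost is $\tilde O(w^2+m\sqrt w)\subseteq\tilde O(mn^{1/3})$ bits. A simulation that charges the full global capacity of the $m$ nodes thus proves at most $\tilde O(n^{1/3})$ rounds.

## 5 Lower Bounds for Diameter

### 5.1 Worst Case Graphs and Simulation

Both lower bounds use the same kind of network. Each player encodes its input in a gadget, and the gadgets are attached to common hubs by long paths. We arrange that only selected pairs of nodes can make the diameter large.

**Definition 5.1.** Fix a set $H$ of *hubs* and integers $p\ge g\ge2$ with $g$ even. A *gadget* is a graph with levels $0,\dots,p$ whose edges join consecutive levels. The nodes on level $0$ are *terminals*. Level $p$ has one *port* for each hub.

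The edges are divided into links and switches. A *link* is an ascending path of length at least $g/2$ whose inner nodes have degree two. A *switch* is a single edge that is not incident to a terminal. Only the switches depend on the input.

A path is *forward* if it descends no link. We write $\delta(u,\eta)$ for the length of a shortest forward path from terminal $u$ to the port of hub $\eta$, and $\delta(u,\eta)=\infty$ if there is none.

Every player is an Alice or a Bob and has one gadget. Terminals carry labels in $\mathbb Z_q^\kappa$ for a constant $\kappa$. Given sets $R_1,\dots,R_\kappa\subseteq\mathbb Z_q$, an Alice terminal $u$ and a Bob terminal $v$ form a *critical pair* if $v_r-u_r\in R_r$ for all $r$. Its *cost* is
$$\min_{\eta\in H}\big(\delta(u,\eta)+\delta(v,\eta)\big).$$
For $\ell\ge2p$ we build the network in three steps.

1. **Filter.** Add hubs $\eta_A$, $\eta_B$ and $(r,z)$ for $r\in[\kappa]$ and $z\in\mathbb Z_q$, each with a port in every gadget. Link each Alice terminal $u$ to the ports of $\eta_A$ and of all $(r,u_r)$. In each Bob gadget, add nodes $[r,z']$ on level $\lfloor p/2\rfloor$. Link each Bob terminal $v$ to the port of $\eta_B$ and to all $[r,v_r]$. Link $[r,z']$ to the port of $(r,z)$ whenever $z'-z\notin R_r$.
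2. **Blocks.** Give each extended gadget a *center*, joined to each of its nodes by a new path of length $p$. Attach a pendant path of length $2p$, called a *tail*, to each terminal. The result is the player's *block*.
3. **Spokes.** Create one node for each hub. Join it to each of its ports by a path of length $\ell$, called a *spoke*.

To reach exactly $n$ nodes, we attach leaves to one hub. The IDs are fixed independently of the inputs.

A player's *territory* consists of its block and its spokes. If its gadget has at most $m_0$ nodes, where $m_0\ge q^2$, then its territory has
$$O\big(p^2m_0+\ell(|H|+q)\big)\tag{5}$$
nodes. The *depth* $\rho(z)$ of a node is its distance to the nearest block.

**Lemma 5.2.** *If every critical pair has cost $2p$, then $D\le2\ell+6p$. If some critical pair has cost at least $2p+g$, then $D\ge2\ell+6p+g$.*

*Proof.* In the first case, any two terminals are within distance $2\ell+2p$. Terminals on the same side use $\eta_A$ or $\eta_B$. A non-critical Alice–Bob pair uses a hub $(r,u_r)$ with $v_r-u_r\notin R_r$. Critical pairs are covered by the assumption. So any two tail nodes are within distance $2\ell+6p$.

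Any other pair of territory nodes can be named $z,z'$ so that $z'$ is not on a tail and $\rho(z)\le\rho(z')$. Node $z$ is within distance $3p+\rho(z)$ of the center of its territory. Every center is within distance $p+\ell$ of every hub, and hence within distance $3p+2\ell-\rho(z')$ of $z'$. The sum is at most $2\ell+6p$. Finally, a hub is within distance $2\ell+4p$ of all territory nodes, so the leaves also satisfy the bound.

In the second case, let $(u,v)$ be the expensive pair and consider a shortest $u$-$v$-path. If it visits two hubs, it contains four spokes and has length at least $4\ell\ge2\ell+2p+g$. Otherwise it consists of two spokes of one hub and two terminal-to-port paths inside blocks, each of length at least $p$.

If one of these two paths visits a center or descends a link, it has length at least $p+g$. If neither does, both are forward. Since the pair is critical, no filter hub is reachable by forward paths from both $u$ and $v$. So the hub lies in $H$, and the two lengths sum to at least the cost.

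In all cases $d(u,v)\ge2\ell+2p+g$. The two tails add $4p$. ∎

**Lemma 5.3.** *Suppose every territory has at most $m$ nodes, and an algorithm computes $D$ with additive error $g-1$ in $\tau<\ell/2$ rounds. Then a coordinator protocol distinguishes the two cases of Lemma 5.2 with the same success probability and $O(\tau m\log^2n)$ bits per channel.*

*Proof.* Use $R$ for all random bits, and fix a deterministic rule for dropping excess messages. We maintain the following invariant after round $r\le\tau$. Each player knows the states of the nodes in its territory of depth at most $\ell-1-r$. The coordinator knows the states of all nodes of depth at least $r+1$. This holds initially, because the inputs affect only edges inside blocks. Since $r<\ell/2$, every state is known to some party.

To simulate the next round, each player reports the global messages sent by the nodes whose states it knows. The coordinator now knows all global messages. It tells each player which of them are delivered in that player's territory. This takes $O(m\log^2n)$ bits per channel, padded to a fixed length.

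Adjacent nodes differ in depth by at most one. Each party can therefore compute all local messages to the nodes that it still has to know, which restores the invariant. In the end the coordinator knows the output of a hub, and accepts if it is at least $2\ell+6p+g$. ∎

### 5.2 Lower Bound for Additive Error Three

We encode each triple of masked disjointness by a critical pair with three possible routes. The first route becomes at least four hops longer if $x_i[t]=1$. The second does so if $x'_j[t]=1$. The third becomes at least two hops longer for each mask bit that equals $1$.

The difficulty is that the masks of all players must share few hubs without creating further routes. For this we use the induced matchings of Ruzsa and Szemerédi [21].

Let $S\subseteq\mathbb Z_q$ be the set from Lemma B.2 with $k=2$. Alices and Bobs are indexed by $\mathbb Z_q$, and $ij$ is an edge of $\Gamma$ if $j-i\in S$. The string positions are the tuples
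$$t=(e,c,a,w)\quad\text{with}\quad e,c,a\in\mathbb Z_q,\quad w\in\mathbb Z_q^2,\quad c-e\in S.$$
Thus $\Delta=|S|$ and $L=q^4|S|$.

Alice $i$ has the $q^4$ terminals $(i,e,a,w)$, and Bob $j$ has the terminals $(j,c,a,w)$. We take $\kappa=5$, $R_1=R_2=S$ and $R_3=R_4=R_5=\{0\}$. The critical pairs then correspond bijectively to the triples $(i,j,t)$.

Let $p=6$ and $g=4$. The hubs form three families $\mathsf A$, $\mathsf B$ and $\mathsf C$, each indexed by $\mathbb Z_q^2$. The gadget of Alice $i$ has three parts. Below, $u$ denotes the terminal $(i,e,a,w)$ and $t$ denotes the position $(e,c,a,w)$.

- **String part.** Link each $u$ to a node $u^x$ on level $2$. For all $(e,c,w)$, link a node $\mathrm{in}(e,c,w)$ on level $3$ to a node $\mathrm{out}(e,c,w)$ on level $5$. If $x_i[t]=0$, add a switch from $u^x$ to $\mathrm{in}(e,c,w)$ and a switch from $\mathrm{out}(e,c,w)$ to the port of $\mathsf A(c,a)$.
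- **Fixed part.** Link each $u$ to the port of $\mathsf B(e,a)$.
- **Mask part.** Link each $u$ to a node $u^y$ on level $3$. For all $(e,j,c)$ with $j-i\in S$ and $c-e\in S$, link a node $\mathrm{mid}(e,j,c)$ on level $4$ to the port of $\mathsf C(i+j,e+c)$. If $y_{ij}[t]=0$, add a switch from $u^y$ to $\mathrm{mid}(e,j,c)$.

The gadget of Bob $j$ is the mirror image. For $v=(j,c,a,w)$, the fixed link goes to $\mathsf A(c,a)$. If $x'_j[t]=0$, switches join $v^x$ to $\mathrm{in}(e,c,w)$ and $\mathrm{out}(e,c,w)$ to the port of $\mathsf B(e,a)$. The nodes $\mathrm{mid}(c,i,e)$, again for $j-i\in S$ and $c-e\in S$, are linked to the port of $\mathsf C(i+j,e+c)$. If $y'_{ij}[t]=0$, a switch joins $v^y$ to $\mathrm{mid}(c,i,e)$.

**Lemma 5.4.** *The critical pair of a harmless triple has cost $12$. The critical pair of a full triple has cost at least $16$.*

*Proof.* Let the pair be $u=(i,e,a,w)$ and $v=(j,c,a,w)$. The switches between two levels form a bipartite graph, so replacing a missing switch by other switches takes at least three edges.

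*Hubs in $\mathsf A$.* From $v$, forward paths reach only $\mathsf A(c,a)$, with length $6$. A forward path from $u$ to this hub uses exactly one in–out link. The lower switches preserve the coordinates $(e,w)$, and the upper switches preserve the coordinate $c$. So this link has index $(e,c,w)$. If $x_i[t]=0$, then $\delta(u,\mathsf A(c,a))=6$. Each of the two direct switches determines $t$, so if $x_i[t]=1$ both are missing and $\delta(u,\mathsf A(c,a))\ge10$.

*Hubs in $\mathsf B$.* By symmetry, the best total length is $12$ if $x'_j[t]=0$ and at least $16$ otherwise.

*Hubs in $\mathsf C$.* Put $z=(i,e)$ and $z'=(j,c)$, so that $z'-z\in S^2$. Alice's mask switches preserve $e$. A forward path from $u$ therefore takes the link of a node $\mathrm{mid}(e,z_1)$ with $z_1-z\in S^2$ and ends at $\mathsf C(z+z_1)$. Likewise, a forward path from $v$ takes the link of a node $\mathrm{mid}(c,z_2)$ with $z'-z_2\in S^2$ and ends at $\mathsf C(z_2+z')$. If these hubs coincide, then
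$$(z_1-z)+(z'-z_2)=2(z'-z).$$
Applying the property of $S$ in both coordinates gives $z_1=z'$ and $z_2=z$. Thus the paths must use $\mathrm{mid}(e,j,c)$ and $\mathrm{mid}(c,i,e)$. The shortest such path from $u$ has length $6$ if $y_{ij}[t]=0$ and at least $8$ otherwise. The same holds for $v$ and $y'_{ij}[t]$.

For a harmless triple, one of the three families gives total length $12$. For a full triple, each gives at least $16$. ∎

*Proof of Theorem 1.2.* Take $\ell=q^2$. Each gadget has $O(q^4)$ nodes and $|H|=3q^2$. By (5), each territory has $O(q^4)$ nodes. There are $2q$ players, so some $q\in\Theta(n^{1/5})$ gives a network that can be padded to $n$ nodes.

Consider an algorithm with additive error $3$ that takes $\tau$ rounds. If $\tau\ge q^2/2$, we are done. Otherwise, Lemmas 5.3 and 5.4 give a protocol for masked disjointness with $O(\tau q^4\log^2n)$ bits per channel. Lemma 4.2 requires $\Omega(q^4|S|^2)$ bits. Hence
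$$\tau\in\Omega\big(|S|^2/\log^2n\big),$$
which is at least $n^{2/5}/2^{O(\sqrt{\log n})}$ by Lemma B.2. ∎

### 5.3 Lower Bound for Larger Errors

Here one Alice and one Bob suffice. Their gadgets are the graphs of Abboud and Bodwin [1], written in terms of links and switches.

*Proof of Theorem 1.3.* Let $k=\beta+2$, $g=2k$ and $p=2k(k+1)-1$. Take $S\subseteq\mathbb Z_q$ from Lemma B.2 for this $k$. Both players have terminals labeled by $\mathbb Z_q^2$, and $R_1=R_2=\{ks:s\in S\}$.

The property of $S$ implies that $s\mapsto ks$ is injective on $S$. So there are $q^2|S|^2$ critical pairs. The players hold disjointness inputs $x$ and $x'$ indexed by these pairs. The hubs are $\mathsf A(z)$ and $\mathsf B(z)$ for $z\in\mathbb Z_q^2$.

Let $e_r=(1,0)$ for odd $r$ and $e_r=(0,1)$ for even $r$. For every stage $r\in[2k]$, position $z\in\mathbb Z_q^2$ and label $s\in S$, Alice has a link of length $k$ that starts on level $(r-1)(k+1)$. We say that it leads from position $z$ to position $z+se_r$. Links of stage $1$ start at the terminal $z$. Links of stage $2k$ end at the port of $\mathsf A(z+se_r)$. All other endpoints are distinct new nodes.

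A critical pair $(u,v)$ with $v=u+k(s,s')$ has a *canonical* sequence of $2k$ links. It starts at $u$ and has labels $s,s',s,s',\dots$. If $x[u,v]=0$, Alice joins consecutive links of this sequence by switches. Two consecutive links determine $s$, $s'$ and $u$, so different pairs use different switches. Finally, she links each terminal $u$ to the port of $\mathsf B(u)$. Bob builds the same gadget with $-S$ and $x'$, and with $\mathsf A$ and $\mathsf B$ exchanged.

Switches preserve the position. A forward path from $u$ to $\mathsf A(v)$ therefore uses one link per stage, with the labels of odd stages summing to $ks$ and those of even stages summing to $ks'$. By the property of $S$, it uses the canonical links. So $\delta(u,\mathsf A(v))=p$ if $x[u,v]=0$. Otherwise all $2k-1$ direct switches are missing, and $\delta(u,\mathsf A(v))\ge p+2(2k-1)\ge p+g$.

The only $\mathsf A$-hub that $v$ reaches by a forward path is $\mathsf A(v)$, and the situation for $\mathsf B$ is symmetric. Hence the cost of $(u,v)$ is at least $2p+g$ if $x[u,v]=x'[u,v]=1$, and it is $2p$ otherwise.

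Take $\ell=pq$. By (5), the network has $O(k^6q^3)$ nodes before padding. We choose $q\in\Theta(n^{1/3}/k^2)$. For large $n$, the assumption $\beta\le n^{1/10}$ ensures $k\le q$.

If an algorithm takes $\tau<\ell/2$ rounds, we apply Lemma 5.3 and let Alice also play the coordinator. This solves two-party disjointness with $O(\tau n\log^2n)$ bits. By Lemma B.3,
$$\tau\in\Omega\Big(\min\Big\{\ell,\ \frac{q^2|S|^2}{n\log^2n}\Big\}\Big).$$
Since $k\le2^{\sqrt{\log n\log k}}$, this is at least $n^{1/3}/2^{O(\sqrt{\log n\log k})}$. ∎

## A Known Distributed Protocols

**Lemma A.1** (Theorem 1.3 in [11]). *Let $0<x<1$, and sample each node into $M$ independently with probability $n^{x-1}$. Every node can learn its exact distance to every node of $M$ in $\tilde O(n^{1/3}+n^{2x-1})$ HYBRID rounds w.h.p.*

We use $x=3/5$ and $x=2/3$.

**Lemma A.2** ([4, 5]). *Any $k$ words, with at most $k'$ at each node, can be made known to all nodes in $\tilde O(\sqrt k+k')$ HYBRID rounds w.h.p. The maximum or minimum of one word per node can be made known to all nodes in $O(\log n)$ rounds.*

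**Lemma A.3** ([18]). *In $O(\log^2n)$ rounds of local communication, the nodes of a graph can w.h.p. be partitioned into parts colored with $O(\log n)$ colors, such that different parts of the same color are non-adjacent and any two nodes of one part are at distance $O(\log n)$ in the graph.*

## B Some Basic Information-Theoretic and Combinatorial Facts

**Lemma B.1.**

*(a) If $A$ and $B$ are independent given $E$, then $I(A;C\mid B,E)=I(A;B,C\mid E)\ge I(A;C\mid E)$.*

*(b) If $B$ is a uniform bit and $V$ has law $\mathsf Q_b$ given $B=b$, then $I(V;B)\ge\frac12\|\mathsf Q_0-\mathsf Q_1\|^2$.*

Part (a) follows from the chain rule. Part (b) is Pinsker's inequality, applied to each $\mathsf Q_b$ and the average of the two laws.

**Lemma B.2** (Behrend's construction [8]). *For $2\le k\le q$ there is a set $S\subseteq\mathbb Z_q$ of size at least $q/2^{O(\sqrt{\log q\log k})}$ with the following property. If $s_1+\dots+s_k=ks$ with $s,s_1,\dots,s_k\in S$, then $s_1=\dots=s_k=s$.*

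*Proof.* Let $r=\lfloor\sqrt{\log q/\log k}\rfloor$ and $b=\lfloor q^{1/r}/k\rfloor\ge1$. At least $b^r/(rb^2)\ge q/((2k)^r\,r\,q^{2/r})$ vectors in $\{0,\dots,b-1\}^r$ have the same Euclidean norm. Read them as numbers in base $kb$. Adding $k$ of these numbers causes no carries and gives a result below $q$. The equation therefore holds for the vectors, and strict convexity of the Euclidean ball forces them to be equal. ∎

**Lemma B.3** ([16, 20]). *Two players who each hold an $N$-bit string need $\Omega(N)$ bits of communication to decide with probability $2/3$ whether the strings have a common $1$, even with public randomness.*
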